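# Square-Root-of-Rank Error Bounds for Long-Window Recovery of Streaming Hankel Data with Bursty Losses and Bad Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper bounds the error in recovering the newest sample of a multi-channel data stream that has $r$ modes in the closed unit disk. No incoherence or mode separation is assumed. Losses may be placed arbitrarily, provided that their density in each channel is at most $\alpha<1/r$, up to a burst allowance $b$. Independent random losses may be added. Given a long enough window and an estimate of the Hankel subspace, a convex estimator amplifies bounded noise by at most $(1+o(1))\sqrt{r(1-\alpha)/(1-r\alpha)}$ as the window grows, and the subspace error by a constant. The first factor is exactly optimal whenever a cyclic difference set of size $r$ modulo $1/\alpha$ exists. A second, online algorithm needs no subspace estimate and also corrects bad data at unknown instants. If missing and bad data have density at most $1/(100r)$, and a known $\eta$ bounds the noise and the initialization error, it uses a window of $O(r^2b)$ samples and its prediction error never exceeds $5\sqrt r\,\eta$.**

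***Index Terms*—Hankel matrix, missing data, bad data, worst-case error, leverage score, synchrophasor**

## I. Introduction

Synchrophasor streams lose data in bursts, often on all channels at once. Hao, Wang, Chow, Farantatos and Patel [1] recover such data by stacking $\kappa$ consecutive samples of $m$ channels into a vector $\mathbf y=\mathbf U\mathbf d+\mathbf w\in\mathbb C^q$, where $q=\kappa m$. Here $\mathbf U$ spans the $r$-dimensional column space of a Hankel matrix and $\mathbf w$ is noise. They fit a subspace estimate of accuracy $\epsilon$ and incoherence $\mu$ to a set $\Psi$ of trusted entries. Their Theorem 1 states that if $|\Psi|\ge\frac83r\mu\log(2r/\delta)$, then with probability at least $1-\delta$,

$$\|\widehat{\mathbf y}-\mathbf y\|_\infty\le\Big(\sqrt{\tfrac{q}{1-\gamma}}+1\Big)\big(\epsilon\sqrt r\|\mathbf d\|_\infty+\|\mathbf w\|_\infty\big),\qquad \gamma^2=\tfrac{8r\mu}{3|\Psi|}\log\tfrac{2r}{\delta}.\tag{1}$$

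The gain in (1) grows with the window and with the number of channels. The proof uses a lemma of [2] for uniformly random $\Psi$, which does not describe bursts. The theorem also assumes the accuracy $\epsilon$, so it leaves open whether errors accumulate when estimates are fed back.

Robust Hankel completion [3]–[5] handles missing and bad data in a fixed block under incoherence assumptions. Adaptive filtering [6], [7] avoids such assumptions, for complete data in Gaussian noise. Reference [7] proves the sharp bound $O(r/\sqrt\kappa)$ on the $\ell_2$-norm of a one-sided reproducing filter, which gives a gain of $O(r)$ for bounded noise. Reference [8] finds the optimal exponent, with prefactor $r$, for extrapolating undamped signals from a fully observed interval.

Without noise, the critical loss density $1/r$ is classical [9], [10]. For undamped modes on the discrete Fourier grid, the argument of Donoho and Stark [9] also gives the noise gain

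$$\Lambda_*(r,\alpha)=\sqrt{\frac{r(1-\alpha)}{1-r\alpha}}\tag{2}$$

at loss density $\alpha$. That argument uses the equality of all leverage scores, which fails for damped or clustered modes.

This paper makes two contributions for arbitrary modes in the closed unit disk.

1) For the newest sample and long windows, the factor $\sqrt{q/(1-\gamma)}$ in (1) is replaced by $(1+o(1))\Lambda_*$ on the noise and by $2.2$ on the subspace error. Incoherence is not needed, and bursty losses of density $\alpha<1/r$ are allowed together with random losses. The constant $\Lambda_*$ cannot be lowered in general.

2) At density $1/(100r)$, given a known bound on the noise and the initialization error, a gain of $O(\sqrt r)$ holds at every instant of an unbounded stream. No subspace estimate is needed, and the bad data may have arbitrary sizes and unknown locations.

To our knowledge, neither guarantee was previously available.

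Several tools are borrowed. Exponential weights with all-pass factors appear in [8] and in the proof in [12] of Schäffer's $\sqrt{er}$ bound for matrix inverses [11]. Lemma 1 adapts Halász's polynomials with a prescribed zero [13, Ch. 5]. Lemma 2 is an identity of Christoffel–Darboux type. Random losses are treated with the row reweighting of [14]. Algorithm 1 combines the predict-and-test loop of [1] with the constrained filter fitting of [6], [7].

Section II gives the model and Section III the estimators. Sections IV and V state the upper and lower bounds, and Section VI discusses limitations. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and intervals of indices consist of integers. For a polynomial $F(z)=\sum_sF_sz^s$ and a sequence $x$, we write $(Fx)_t=\sum_sF_sx_{t-s}$.

## II. Low-Rank Hankel Model and Loss Patterns

### A. Signal model

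The noiseless data $\mathbf x_1,\mathbf x_2,\dots\in\mathbb C^m$ satisfy

$$(a\mathbf x)_t=\mathbf 0\quad(t>r),\qquad a(z)=\prod_{j=1}^r(1-\lambda_jz),\qquad|\lambda_j|\le1.\tag{3}$$

This includes the modal model $\mathbf x_t=\sum_j\lambda_j^{t-1}\mathbf p_j$ of [1] when no mode is unstable. Modes may be close, repeated or zero, so $r$ may be any upper bound on their number.

Let $\mathbf U$ be an orthonormal basis of the span of all stacked windows of $\kappa$ noiseless samples. It has at most $r$ columns. Index each channel of a window by the lag $s\in[0,\kappa)$, with $s=0$ the newest sample. Every channel of every vector in the span of $\mathbf U$ then lies in the $r$-dimensional space

$$\mathcal V=\Big\{\mathbf v\in\mathbb C^\kappa:\ \sum_{j=0}^ra_jv_{s+j}=0\ \text{ for }0\le s<\kappa-r\Big\}.$$

The window at time $t$ is $\mathbf y=\mathbf U\mathbf d+\mathbf w$. If $\mathbf S$ selects its newest block, then $\mathbf x_t=\mathbf S\mathbf U\mathbf d$.

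### B. Loss patterns

**Definition 1.** *Let $b\ge1$ be an integer and $\alpha\ge0$. A set $E$ of integers is $(b,\alpha)$-sparse if $|E\cap I|\le b+\alpha|I|$ for every interval $I$.*

This is the burstiness constraint of network calculus [15]. It is imposed on each channel separately. All channels may therefore lose the same $b$ consecutive samples, including the newest one.

## III. Estimation of Missing and Bad Data

### A. Estimation from a subspace estimate

Let $\widehat{\mathbf U}$ have orthonormal columns and the same size as $\mathbf U$. Let $\mathcal G$ be the set of matrices in $\mathbb C^{m\times q}$ whose $i$th row is supported on the trusted entries of channel $i$, has $\ell_1$-norm at most $\Lambda$, and has $\ell_2$-norm at most $\zeta$. The values of $\Lambda$ and $\zeta$ are given in Theorem 1. We replace the least-squares fit of [1] by the convex program

$$\widehat{\mathbf G}\in\arg\min_{\mathbf G\in\mathcal G}\|(\mathbf S-\mathbf G)\widehat{\mathbf U}\|,\qquad\widehat{\mathbf x}_t=\widehat{\mathbf G}\mathbf y.\tag{4}$$

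### B. Online algorithm without a subspace estimate

Algorithm 1 runs on each channel separately. The received sample is $y_t$ and the stored value is $\widehat y_t$.

**Algorithm 1** Prediction and correction with a bounded-gain filter

**Require:** $r$, $b$, error bounds $\eta_t$, and initial values $\widehat y_1,\dots,\widehat y_L$, where

$$N=120rb,\quad n=16rN,\quad L=2n=3840r^2b,\quad\omega=1-\tfrac1N,\quad\beta=\tfrac1{100b}.$$

**For** $t=L+1,L+2,\dots$ **do**

1. Find $\widehat F$ minimizing $J(F)=\sum_{s=1}^n\omega^s|(F\widehat y)_{t-s}|^2$ over polynomials with $\deg F\le n$, $F(0)=1$, and $|F(z)|^2\le1+\beta$ on $|z|=\omega^{-1/2}$.
2. Predict $h_t=-\sum_{s=1}^n\widehat F_s\,\widehat y_{t-s}$.
3. If $y_t$ is received and $|y_t-h_t|\le(5\sqrt r+1)\eta_t$, accept it and set $\widehat y_t=y_t$. Otherwise set $\widehat y_t=h_t$.

**End for**

Step 1 is a convex program in $O(r^2b)$ variables. By the Fejér–Riesz theorem it can be written as a semidefinite program.

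### C. Parameter selection

The error bounds $\eta_t\ge0$ may vary, subject to

$$\eta_{t+1}\ge\big(1-\tfrac1{20N}\big)\eta_t.\tag{5}$$

With noise level $\eta$ and a trusted initial window, as in [1], take $\eta_t=\eta$. If only a bound $|x_t|\le X$ for $t\le L$ is known, initialize with zeros and take $\eta_t=\max\{\eta,\,X(1-\frac1{20N})^{\max(t-L,0)}\}$.

## IV. Theoretical Analysis of the Estimators

We first analyze (4). In each channel, an arbitrary $(b,\alpha)$-sparse set of lags is removed. Each remaining entry is then kept independently with probability $p\in(0,1]$. The kept entries are the trusted ones.

**Theorem 1.** *Assume (3) and $\theta:=1-r\alpha>0$. Let $0<\nu\le0.1$ and $0<\delta<1$. Put $B=b$ if $p=1$, and $B=b+\frac2p\log\frac{2rm}\delta$ otherwise. Suppose that*

$$\kappa\ge\frac{20r^2B}{\nu^3\theta},\tag{6}$$

*and set $\Lambda=(1+3\nu)\Lambda_*(r,\alpha)$ and $\zeta=r\sqrt{8/(\nu\theta p\kappa)}$. Then, with probability at least $1-\delta$, and surely if $p=1$, the estimate (4) satisfies*

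$$\|\widehat{\mathbf x}_t-\mathbf x_t\|_\infty\le(1+3\nu)\sqrt{\frac{r(1-\alpha)}{1-r\alpha}}\;\|\mathbf w\|_\infty+2.2\,\epsilon\|\mathbf d\|,\tag{7}$$

$$\|\widehat{\mathbf x}_t-\mathbf x_t\|\le\zeta\|\mathbf w\|+2.2\,\epsilon\|\mathbf d\|,\tag{8}$$

*simultaneously for all $\mathbf d$, $\mathbf w$, $\epsilon\in[0,1]$ and $\widehat{\mathbf U}$ with $\sigma_{\min}(\widehat{\mathbf U}^*\mathbf U)\ge\sqrt{1-\epsilon^2}$.*

Bound (1) measures the distance to the noisy sample, so $\|\mathbf w\|_\infty$ should be added to (7) for comparison. Under (6) we have $\Lambda\le\sqrt\kappa/100$, and always $\|\mathbf d\|\le\sqrt r\|\mathbf d\|_\infty$. Both terms are therefore smaller than in (1), and neither gain grows with $\kappa$ or $m$.

Bound (8) is an incoherence-free counterpart of [1, Theorem 2] for the newest sample. For fixed $\nu$, $\theta$ and $p$, it keeps the order $r/\sqrt\kappa$ that is sharp for complete data [7].

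Incoherence can fail for ordinary signals. If a single channel contains a mode with $|\lambda|^2\le1/2$, the oldest entry has leverage score at least $1/2$, so $r\mu\ge q/2$. For $\delta\le1/2$, the hypothesis of (1) then asks for more than $q$ entries, even when the subspace is exact.

The next theorem removes the assumption on the subspace and accounts for feedback.

**Theorem 2.** *Let a channel $x$ satisfy (3), let (5) hold, and let $|\widehat y_t-x_t|\le\eta_t$ for $t\le L$. Let $E$ be any $(b,\frac1{100r})$-sparse set, unknown to the algorithm. Suppose that $y_t$ is received with $|y_t-x_t|\le\eta_t$ for $t\notin E$, and is missing or arbitrary for $t\in E$. Then for every $t>L$, Algorithm 1 satisfies*

$$|h_t-x_t|\le5\sqrt r\,\eta_t,\qquad|\widehat y_t-x_t|\le11\sqrt r\,\eta_t.\tag{9}$$

*It accepts every sample outside $E$ and rejects every sample with $|y_t-x_t|>(10\sqrt r+1)\eta_t$.*

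The statement is deterministic. The noise and the bad data may thus be chosen with full knowledge of the algorithm.

## V. Worst-Case Examples

A set of $r$ residues modulo $P>r$ is a *cyclic difference set* if all nonzero residues occur equally often as differences of its elements. Such a set exists for $P=r+1$. By Singer's theorem [16], one also exists for $r=k+1$ and $P=k^2+k+1$, for every prime power $k$. We use their flat Fourier transforms, as in [17].

**Theorem 3.** *Consider one channel satisfying (3), with $(b,\alpha)$-sparse losses, no bad data, and noise bounded by $\eta>0$. For every window length $\kappa$, every estimator of $x_t$, even one that knows $\mathbf U$, has worst-case error*

*(a) at least $\Lambda_*(r,\alpha)\eta$, if $\alpha=1/P$ and a cyclic difference set of size $r$ modulo $P$ exists;*

*(b) at least $\sqrt{r/2}\,\eta$, if $r\ge3$ and $\alpha\ge4/r^2$;*

*(c) infinite, if $\alpha\ge1/r$;*

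*(d) at least $\frac12\exp\big(2(r-1)\sqrt{b/\kappa}\big)\eta$, if $\kappa>b$.*

*Parts (a)–(c) also hold for the worst error over time of any online algorithm that does not know the modes, even with unlimited memory and a trusted initial window of any fixed length.*

In case (a), Theorem 1 shows that the minimax noise gain converges to exactly $\Lambda_*$ as $\kappa\to\infty$. For example, the limit is $3/\sqrt2$ for $r=3$ and $\alpha=1/7$.

By (b), the prediction bound in (9) is within a factor $5\sqrt2$ of optimal for $r\ge400$. By (c), the condition $r\alpha<1$ is necessary. By (d), a gain of $O(\sqrt r)$ requires $\kappa=\Omega(r^2b/\log^2r)$. For $p=1$ and fixed $\nu$ and $\theta$, condition (6) is therefore optimal up to a factor $O(\log^2r)$.

## VI. Conclusion and Discussions

For modes in the closed unit disk and long windows, bursty losses of density $\alpha<1/r$ permit a noise gain arbitrarily close to $\Lambda_*$. A gain of order $\sqrt r$ persists online, with unknown modes and unlocated bad data of density $1/(100r)$.

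The results do not cover every case of (1), which also applies to short windows, to older entries, and to subspaces without Hankel structure. Our window constants are not optimized and far exceed the windows used in [1], and no experiments are reported. Model (3) must hold throughout, so a new disturbance requires a restart. The largest density that an efficient algorithm can tolerate in Theorem 2 lies between $1/(100r)$ and $1/r$ and is not determined here.

## Appendix

Two elementary facts are used. First, suppose a set $T$ of nonnegative integers satisfies $|T\cap[0,j)|\le c_0+c_1j$ for all $j\ge1$. Then for $0<\rho<1$,

$$\sum_{s\in T}\rho^s=(1-\rho)\sum_{j\ge1}\rho^{j-1}|T\cap[0,j)|\le c_0+\frac{c_1}{1-\rho}.\tag{10}$$

Second, suppose a polynomial satisfies $|F|^2\le C$ on $|z|=\omega^{-1/2}$. Parseval's identity gives, for every finitely supported sequence $v$,

$$\sum_s\omega^{-s}|F_s|^2\le C,\qquad\sum_s\omega^s\Big|\sum_jF_jv_{s+j}\Big|^2\le C\sum_s\omega^s|v_s|^2.\tag{11}$$

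### A. Proof of Theorem 1

We need four lemmas. The first constructs an annihilating filter whose gain is close to one.

**Lemma 1.** *Let $0<\nu\le1$, let $N\ge3$ and $k\ge N\sqrt{8/\nu}$ be integers, and put $\omega=1-1/N$. There is a polynomial $F^\circ=aQ$ with $\deg Q\le r(2k-2)$, $F^\circ(0)=1$, and*

$$|F^\circ(z)|^2\le\big(1-\tfrac{1+\nu}N\big)^{-r}\quad\text{for }|z|\le\omega^{-1/2}.$$

*Proof.* Put $\tau=\omega(1-\nu/N)\ge1-(1+\nu)/N$ and

$$\Gamma(z)=\frac1k\sum_{j=0}^{k-1}(\tau z)^j,\qquad\varphi(z)=\frac{1-z}{1-\tau z}\big(1-\tau z\,\Gamma(z)^2\big).$$

The last factor vanishes at $z=1/\tau$. Hence $\varphi$ is $1-z$ times a polynomial of degree $2k-2$, and $\varphi(0)=1$.

On $|z|=\omega^{-1/2}$ we have $|\tau z|<1$ and $|\Gamma(z)|\le2/(k|1-\tau z|)$. Expanding the squares gives

$$\tau|1-z|^2=|1-\tau z|^2-c,\qquad c=(1-\tau)(1-\tau/\omega)\ge\nu/N^2\ge8/k^2.$$

With $Y=|1-\tau z|^{-2}$, it follows that

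$$\tau|\varphi(z)|^2\le(1-cY)(1+4Y/k^2)^2\le e^{(8/k^2-c)Y}\le1.$$

By the maximum principle, this also holds inside the circle. Take $F^\circ(z)=\prod_j\varphi(\lambda_jz)$. □

The second lemma splits the leverage scores into two monotone sequences. It takes the place of incoherence.

**Lemma 2.** *Let $A$ be a polynomial with $A(0)=1$ and $\deg A\le r<n$. Let $\ell_0,\dots,\ell_{n-1}$ be the diagonal entries of the orthogonal projector onto*

$$V=\Big\{\mathbf u\in\mathbb C^n:\ \sum_jA_ju_{s+j}=0\ \text{ for }0\le s<n-r\Big\}.$$

*There are unit vectors $\mathbf f,\mathbf f'\in\mathbb C^n$ such that*

$$\ell_s=\sum_{j>s}|f_j|^2+\sum_{j<s}|f'_j|^2,\qquad\sum_jj|f_j|^2+\sum_j(n-1-j)|f'_j|^2=r.\tag{12}$$

*Proof.* Identify polynomials with their coefficient vectors, and let $\bar A$ have the conjugated coefficients. Then $V^\perp=\{\bar AQ:\deg Q<n-r\}$ has dimension $n-r$. Both $W=\{\bar AQ:\deg Q<n-r-1\}$ and $zW$ are hyperplanes in $V^\perp$. Choose unit vectors $\mathbf f\perp zW$ and $\mathbf f'\perp W$ in $V^\perp$.

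Let $\ell'_s$ be the diagonal entries of the projector onto $W$, and put $\ell'_{-1}=0$. The projector onto $zW$ has diagonal entries $\ell'_{s-1}$. Therefore

$$1-\ell_s=\ell'_s+|f'_s|^2=\ell'_{s-1}+|f_s|^2.$$

Telescoping gives $\ell'_{s-1}=\sum_{j<s}(|f_j|^2-|f'_j|^2)$, and substitution gives the first identity. Summing it over $s$ gives the second, because $\sum_s\ell_s=\dim V=r$. □

For the rest of this subsection, take the parameters of Theorem 1 and put $N=\lfloor\nu\kappa/(4r)\rfloor$ and $\omega=1-1/N$. By (6), $\nu\kappa/(4r)\ge500$, so

$$N\ge\frac{\nu\kappa}{5r}\ge\frac{4rB}{\nu^2\theta}.\tag{13}$$

**Lemma 3.** *Let $M'\subseteq[0,\infty)$ be $(2b,\alpha)$-sparse. Let $D\subseteq[\kappa/4,\kappa)$ have $|D|\le rB/\nu^2$, and put $E=M'\cup D$. For $\mathbf v\in\mathcal V$, put $u_s=\omega^{s/2}v_s$ and $\mathcal E=\sum_{s\in[0,\kappa)\setminus E}|u_s|^2$. Then*

$$|u_0|^2\le\frac{(1+\nu)r}{(1-2\nu)\theta N}\,\mathcal E,\qquad|u_s|^2\le\frac{\nu^2}B\,\mathcal E\quad(0\le s<\kappa/4).\tag{14}$$

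*Proof.* We first shorten the window so that $E$ is sparse as seen from both ends. This is the rising sun argument of F. Riesz.

Put $\xi=\nu\theta/r$ and $\alpha'=\alpha+\xi$. By (6), both $2b$ and $|D|$ are at most $\xi\kappa/4$. Since $D$ has no element below $\kappa/4$,

$$|E\cap[0,j)|\le2b+\alpha'j\quad(j\ge0).\tag{15}$$

Let $n$ maximize $\alpha'j-|E\cap[0,j)|$ over $0\le j\le\kappa$. Then

$$|E\cap[j,n)|\le\alpha'(n-j)\quad(0\le j\le n).\tag{16}$$

Comparison with $j=\kappa$ gives

$$\alpha'(\kappa-n)\le|E\cap[n,\kappa)|\le\xi\kappa/2+\alpha(\kappa-n),$$

so $n\ge\kappa/2$.

Apply Lemma 2 with $A(z)=a(z/\sqrt\omega)$. The vector $\mathbf u=(u_0,\dots,u_{n-1})$ lies in $V$, so $|u_s|^2\le\ell_s\|\mathbf u\|^2$.

Next apply Lemma 1 with $k=\lceil N\sqrt{8/\nu}\rceil\le N/\nu$. Since $2rk\le\kappa/2\le n$, the conjugated coefficient vector of $F^\circ(z/\sqrt\omega)$ lies in $V^\perp$. Its first entry is one and its norm is bounded by (11). Hence $1-\ell_0\ge(1-\frac{1+\nu}N)^r$, and

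$$\ell_0\le(1+\nu)r/N.\tag{17}$$

Now use (12), (15), (16) and $\ell_0=\sum_{j\ge1}|f_j|^2$:

$$\sum_{s\in E\cap[0,n)}\ell_s=\sum_{j\ge1}|f_j|^2\,|E\cap[0,j)|+\sum_j|f'_j|^2\,|E\cap[j+1,n)|\le2b\ell_0+\alpha'r.$$

Here $2b\ell_0\le\nu\theta$ by (13) and (17), and $\alpha'r=1-\theta+\nu\theta$. The entries in $E$ thus carry at most a fraction $1-(1-2\nu)\theta$ of $\|\mathbf u\|^2$. Therefore

$$\|\mathbf u\|^2\le\frac{\mathcal E}{(1-2\nu)\theta}.$$

With (17), this proves the first claim.

For the second claim, $\sum_{j<s}|f'_j|^2$ is a lower bound for each of $\ell_s,\dots,\ell_{n-1}$, so it is at most $r/(n-s)$. If $s<\kappa/4$, then $n-s\ge\kappa/4\ge N$, and $\ell_s\le\ell_0+r/N\le2.1r/N$. By (13), $|u_s|^2\le2.1r\mathcal E/(0.8\theta N)\le\nu^2\mathcal E/B$. □

**Lemma 4** (Chernoff bounds; see [18])**.** *Let $0<\nu<1$.*

*(i) If finitely many independent positive semidefinite $r\times r$ matrices satisfy $\|\mathbf X_j\|\le\chi$ and $\sum_j\mathbb E\mathbf X_j=p\mathbf I$, then $\sum_j\mathbf X_j\succeq(1-\nu)p\mathbf I$ with probability at least $1-re^{-\nu^2p/(2\chi)}$.*

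*(ii) A sum of independent $[0,1]$-valued variables with total mean at most $\bar\mu$ exceeds $(1+\nu)\bar\mu$ with probability at most $e^{-\nu^2\bar\mu/3}$.*

*Proof of Theorem 1.* In Steps 1–3, fix a channel and let $M$ be its $(b,\alpha)$-sparse set of removed lags.

*Step 1: enlarging the removed set.* For $j=0,1,\dots$ in turn, put $j$ into $M'$ if $j\in M$ or if $|M'\cap[0,j)|<\alpha(j+1)$. Let $\phi(j)=|M'\cap[0,j)|-\alpha j$.

By induction, $\phi\ge0$. Also $\phi<1$ at $j=0$ and just after each insertion by the second rule. Until the next such insertion only elements of $M$ enter, so $\phi\le b+1\le2b$ throughout. Thus $M'$ is $(2b,\alpha)$-sparse, and $\Omega=[0,\kappa)\setminus M'$ satisfies $|\Omega\cap[0,j)|\le(1-\alpha)j$. By (10), $\sum_{s\in\Omega}\omega^s\le(1-\alpha)N$.

Let $\Psi$ be the set of kept lags in $\Omega$. The bound

$$\sum_{s\in\Psi}\omega^s\le(1+\nu)p(1-\alpha)N\tag{18}$$

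holds surely if $p=1$. Otherwise, by Lemma 4(ii), (13) and $1-\alpha\ge\theta$, it fails with probability at most $e^{-4pB/3}\le\delta/(2m)$.

*Step 2: random losses.* We claim that, except with probability $\delta/(2m)$,

$$|v_0|^2\le K\sum_{s\in\Psi}\omega^s|v_s|^2\ \text{ for all }\mathbf v\in\mathcal V,\qquad K=\frac{(1+\nu)r}{(1-\nu)(1-2\nu)p\theta N}.\tag{19}$$

For $p=1$ this holds surely, by Lemma 3 with $D=\emptyset$.

Let $p<1$. Choose coordinates $\mathbf z\in\mathbb C^r$ on $\mathcal V$ and write $\omega^{s/2}v_s=\mathbf c_s^*\mathbf z$. Put $\chi=\nu^2/B$ and fix $\sigma>0$. For weights $\rho_s\in(0,1]$, with $\rho_s=1$ fixed for $s<\kappa/4$, let

$$\mathbf H=\sigma\mathbf I+\sum_{s\in\Omega}\rho_s\mathbf c_s\mathbf c_s^*.$$

Choose the free weights to minimize $\log\det\mathbf H-\chi\sum_s\log\rho_s$. A minimizer exists because this function tends to infinity when any weight tends to zero. Differentiating in $\log\rho_s$ gives, for each free weight,

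$$\rho_s\mathbf c_s^*\mathbf H^{-1}\mathbf c_s\le\chi,\tag{20}$$

with equality on $D=\{s:\rho_s<1\}$. The left sides sum to at most $r$, so $|D|\le r/\chi$.

Lemma 3 now applies to $M'\cup D$. Since $\mathbf H\succeq\sum_{s\in\Omega\setminus D}\mathbf c_s\mathbf c_s^*$, it gives

$$\mathbf c_0\mathbf c_0^*\preceq(1-\nu)pK\,\mathbf H,\qquad\mathbf c_s\mathbf c_s^*\preceq\chi\mathbf H\quad(s<\kappa/4).$$

In particular, (20) holds for all $s\in\Omega$.

The weights do not depend on $\Psi$. Apply Lemma 4(i) to the matrices $\mathbf 1_{\{s\in\Psi\}}\rho_s\mathbf H^{-1/2}\mathbf c_s\mathbf c_s^*\mathbf H^{-1/2}$, together with the constant matrix $p\sigma\mathbf H^{-1}$ split into equal pieces of norm at most $\chi$. Their expectations sum to $p\mathbf I$. Except with probability $re^{-pB/2}\le\delta/(2m)$, we obtain

$$\mathbf c_0\mathbf c_0^*\preceq K\Big(\sigma\mathbf I+\sum_{s\in\Psi}\mathbf c_s\mathbf c_s^*\Big).$$

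These events decrease as $\sigma\downarrow0$, and their intersection is (19). This proves the claim.

*Step 3: a feasible filter.* By (19), $v_0$ is a linear functional of $(\omega^{s/2}v_s)_{s\in\Psi}$ with norm at most $\sqrt K$. Hence there is $\mathbf g$, supported on $\Psi$, with $v_0=\sum_sg_sv_s$ on $\mathcal V$ and $\sum_s\omega^{-s}|g_s|^2\le K$.

By (13), $\|\mathbf g\|^2\le K\le\zeta^2$. By Cauchy–Schwarz and (18),

$$\|\mathbf g\|_1^2\le\frac{(1+\nu)^2}{(1-\nu)(1-2\nu)}\Lambda_*^2\le\Lambda^2.$$

The last inequality holds because, for $\nu\le0.1$,

$$(1+3\nu)^2(1-\nu)(1-2\nu)-(1+\nu)^2=\nu(1-8\nu-15\nu^2+18\nu^3)\ge0.$$

*Step 4: the subspace error.* By a union bound over the channels, with the stated probability there is $\mathbf G^\circ\in\mathcal G$ with $(\mathbf S-\mathbf G^\circ)\mathbf U=\mathbf 0$.

The rows of any $\mathbf G\in\mathcal G$ have disjoint supports, so $\|\mathbf G\|\le\zeta$. By (6) and $pB\ge1$, we have $\zeta\le\nu$. Thus $\|\mathbf S-\mathbf G\|\le1.1$.

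The assumption on $\widehat{\mathbf U}$ gives $\|(\mathbf I-\mathbf U\mathbf U^*)\widehat{\mathbf U}\|\le\epsilon$ and $\|(\mathbf I-\widehat{\mathbf U}\widehat{\mathbf U}^*)\mathbf U\|\le\epsilon$. By the optimality of $\widehat{\mathbf G}$,

$$\|(\mathbf S-\widehat{\mathbf G})\mathbf U\|\le\|(\mathbf S-\widehat{\mathbf G})\widehat{\mathbf U}\|+1.1\epsilon\le\|(\mathbf S-\mathbf G^\circ)\widehat{\mathbf U}\|+1.1\epsilon\le2.2\epsilon.$$

Both (7) and (8) follow from $\widehat{\mathbf x}_t-\mathbf x_t=\widehat{\mathbf G}\mathbf w-(\mathbf S-\widehat{\mathbf G})\mathbf U\mathbf d$. □

### B. Proof of Theorem 2

Here $N,n,L,\omega,\beta$ are those of Algorithm 1. We first bound a single prediction.

**Lemma 5.** *For $t>L$ and arbitrary stored values,*

$$|h_t-x_t|^2\le6\beta\,\mathcal E_t,\qquad\mathcal E_t=\sum_{s=1}^L\omega^s|\widehat y_{t-s}-x_{t-s}|^2.$$

*Proof.* Take $F^\circ$ from Lemma 1 with $\nu=1/8$ and $k=8N$. Its degree is at most $n$, and $(F^\circ x)_j=0$ for $j>n$. On $|z|=\omega^{-1/2}$,

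$$|F^\circ|^2\le\big(1-\tfrac{9r}{8N}\big)^{-1}=\big(1-\tfrac{15}{16}\beta\big)^{-1}\le1+\beta.$$

So $F^\circ$ is feasible in Step 1 of the algorithm.

Let $\tilde y_j=\widehat y_j$ for $j<t$, let $\tilde y_t=h_t$, and put $e=\tilde y-x$. By optimality and (11),

$$J(\widehat F)\le J(F^\circ)=\sum_{s=1}^n\omega^s|(F^\circ e)_{t-s}|^2\le(1+\beta)\mathcal E_t.$$

Put $R=F^\circ\widehat F$. Then $(Rx)_t=0$, and $(\widehat F\tilde y)_t=0$ by the definition of $h_t$. Expanding the two sides of $(Re)_t=(R\tilde y)_t$ gives

$$e_t+\sum_{s=1}^LR_se_{t-s}=\sum_{s=1}^nF^\circ_s\,(\widehat F\tilde y)_{t-s}.$$

Since $F^\circ_0=R_0=1$, (11) yields

$$\sum_{s\ge1}\omega^{-s}|F^\circ_s|^2\le\beta,\qquad\sum_{s\ge1}\omega^{-s}|R_s|^2\le\beta(2+\beta).$$

By Cauchy–Schwarz and $\beta\le0.01$,

$$|e_t|\le\big(\sqrt{1+\beta}+\sqrt{2+\beta}\big)\sqrt{\beta\mathcal E_t}\le\sqrt{6\beta\mathcal E_t}.\qquad\square$$

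*Proof of Theorem 2.* We show by induction that $|\widehat y_j-x_j|\le\eta_j$ for $j\notin E$ and $|\widehat y_j-x_j|\le11\sqrt r\,\eta_j$ for $j\in E$. This holds for $j\le L$. Suppose it holds for all $j<t$.

Put $\rho=1-0.9/N$. Since $\omega\le\rho(1-\frac1{10N})\le\rho(1-\frac1{20N})^2$, condition (5) gives $\omega^s\eta_{t-s}^2\le\rho^s\eta_t^2$. Apply (10) to all lags, and then to the lags $s$ with $t-s\in E$:

$$\mathcal E_t\le\Big[\frac{10N}9+121r\Big(b+\frac1{100r}\cdot\frac{10N}9\Big)\Big]\eta_t^2=\frac{1247}3\,rb\,\eta_t^2.$$

Lemma 5 gives $|h_t-x_t|^2\le24.94\,r\eta_t^2$, which proves the first bound in (9).

If $t\notin E$, then $|y_t-h_t|\le(5\sqrt r+1)\eta_t$. The sample is accepted and has error at most $\eta_t$.

If $t\in E$, the stored value is either $h_t$ or an accepted sample. Every accepted sample has error at most $(10\sqrt r+1)\eta_t\le11\sqrt r\,\eta_t$. This completes the induction and proves the remaining claims. □

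### C. Proof of Theorem 3

Suppose $\mathbf v\in\mathcal V$ has $|v_s|\le1$ at all observed lags. The signals $\pm\eta\mathbf v$ have the same Hankel subspace, and both can produce all-zero observations. Every estimator therefore errs by at least $\eta|v_0|$ on one of them. It remains to choose $\mathbf v$.

(a) Let $\mathcal J$ be the difference set and $c_s=\sum_{j\in\mathcal J}e^{2\pi\mathrm ijs/P}$. Then $c_0=r$, and for $s$ not divisible by $P$,

$$|c_s|^2=r-\frac{r(r-1)}{P-1}=\frac{r(P-r)}{P-1}.$$

Remove the multiples of $P$, which form a $(1,1/P)$-sparse set, and take $v_s=c_s/|c_1|$. Then $v_0^2=r(P-1)/(P-r)=\Lambda_*^2$.

(b) Let $k$ be the largest power of two with $k\le r-1$, so $k\ge r/2$. Apply (a) to a Singer set of size $k+1\le r$. The loss density is $1/(k^2+k+1)\le4/r^2$, and $v_0=(k+1)/\sqrt k\ge\sqrt{r/2}$.

(c) Take $P=r$ and let $\mathcal J$ contain all residues. Then $c_s$ vanishes at every observed lag, so $\mathbf v$ may be any multiple of it.

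(d) Remove the lags $0,\dots,b-1$. Take $a(z)=(1-z)^r$ and $v_s=T_{r-1}\big(\frac{\kappa+b-2s}{\kappa-b}\big)$, where $T_{r-1}$ is the Chebyshev polynomial, as in the lower bound of [8]. Then $|v_s|\le1$ for $b\le s\le\kappa$, and

$$v_0\ge\frac12\bigg(\frac{1+\sqrt{b/\kappa}}{1-\sqrt{b/\kappa}}\bigg)^{r-1}\ge\frac12e^{2(r-1)\sqrt{b/\kappa}}.$$

For the online claim, let $v$ be the $P$-periodic sequence from (a), (b) or (c), and let $t_1$ be a large multiple of $P$. Both $x_t=\eta v_t$ and $x'_t=\eta v_te^{\mathrm i\pi t/t_1}$ satisfy (3), with different modes. Remove the multiples of $P$ after the initial window.

We have $|x_t-x'_t|\le2\eta$ whenever $P$ does not divide $t$. For large $t_1$, the same holds throughout the initial window. The observations $(x_t+x'_t)/2$ are therefore consistent with both signals. Since $|x_{t_1}-x'_{t_1}|=2\eta|v_0|$, the error at time $t_1$ is at least $\eta|v_0|$ for one of them. □
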